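# Clustering Many Short Data Sequences with Composite Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether having more data sequences allows each of them to be shorter. There are $M$ sequences of length $n$, generated by unknown distributions that form clusters of diameter at most $d_L$ and mutual distance at least $d_H=d_L+\Delta$. The goal is to cluster all but a small fraction of them correctly. The k-medoids algorithm is shown to need $\Delta\gg n^{-1/2}$ for a vanishing error, whatever the value of $M$. Much smaller gaps can be resolved by pooling sequences. Let $\lambda=\min\{n,\log M\}$. For distributions with bounded densities, the smallest resolvable gap under the Kolmogorov-Smirnov (KS) distance is $n^{-1/2}\lambda^{-3/2}$, up to a factor of order $\log^2\lambda$. Under the maximum mean discrepancy (MMD) it is $n^{-1/2}e^{-\Theta(\lambda)}$. With enough sequences, the required length therefore falls from $\Delta^{-2}$ to about $\Delta^{-1/2}$ and $\log(1/\Delta)$, respectively. Moreover, with exponentially many sequences the optimal error exponent under the KS distance is exactly $-\frac12\log(1-d_H^2)$, for every $d_L<d_H$. The proposed algorithm does not need the number of clusters.

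## I. Introduction

This paper determines how the number of data sequences affects the length needed to cluster them. Each sequence consists of independent samples from its own unknown distribution. The distributions form composite clusters: two members of one cluster are within distance $d_L$, and members of different clusters are at least $d_H>d_L$ apart.

Wang, Li, Bucci, Liang, Chen and Varshney [1] proved that k-medoids algorithms are exponentially consistent in this model. Under the KS distance, their bound on the probability of any error is proportional to $M^2\exp(-n\Delta^2/8)$, where $\Delta=d_H-d_L$. Their bound for MMD has the same form. Later work treated linkage-based and sequential algorithms [2], [3] and replaced $d_L$ by a smaller connectivity radius [4]. All of these methods estimate individual distances to within the gap. Their guarantees require a length of at least the inverse square of the gap, and they deteriorate as $M$ grows.

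Additional sequences, however, carry information about where the clusters lie. We measure performance by the expected fraction of misclustered sequences and determine how much this information is worth. Fix $d_L$ and let $\lambda=\min\{n,\log M\}$. The table summarizes the results, with constants omitted.

| | Smallest resolvable gap | Shortest length, $M$ unrestricted |
|---|---|---|
| k-medoids, KS | at least $n^{-1/2}$ | at least $\Delta^{-2}$ |
| Proposed algorithm, KS | $n^{-1/2}\lambda^{-3/2}\log^2\lambda$ | $\Delta^{-1/2}\log(1/\Delta)$ |
| Any algorithm, KS | at least $n^{-1/2}\lambda^{-3/2}$ | at least $\Delta^{-1/2}$ |
| Optimal, MMD | $n^{-1/2}e^{-\Theta(\lambda)}$ | $\log(1/\Delta)$ |

Thus the two distances, which behave alike in [1], differ exponentially when sequences are plentiful. We also find the exact error exponent under the KS distance. It stays bounded away from zero as $\Delta\to0$, whereas that of k-medoids is $O(\Delta^2)$.

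Pooling is known to help when each cluster is a single distribution. A mixture of $K$ distributions is identifiable from sequences of length $2K-1$ [5], [6], and nearly tight sample complexities for clustering discrete distributions are given in [7]. In those models $d_L=0$, so the gap cannot be small relative to the clusters. A population of coins can be learned to Wasserstein accuracy of order $(n\lambda)^{-1/2}$ over a wide range of $n$ [8], [9]. The gaps resolved here are below that accuracy.

Several ideas in the proofs come from other problems. The closest precedent for the exponent $3/2$ is the work of Carpentier, Delattre, Roquain and Verzelen [10], who obtained it with Chebyshev polynomials when estimating the smallest of many Gaussian means. Sums of Chebyshev polynomials were used to represent intersections of halfspaces in [11]. Letting one part of an observation supply noisy labels for another part is the idea of co-training [12], and inconsistent triples are a standard tool in correlation clustering [13]. Our lower bounds use moment matching, as in [14]. The construction for the KS distance is a periodic version of an argument of Minsky and Papert [15].

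Section II gives the model and two properties required of a distance. Section III presents the algorithm and its guarantees, and Section IV presents the lower bounds. Complete proofs are in the Appendix.

## II. System Model and Preliminaries

### A. Clustering Problem

Fix $\Lambda\ge5$, and let $\mathcal D$ be the set of distributions on $[0,1]$ with density at most $\Lambda$. The sequences $\mathbf y_1,\dots,\mathbf y_M$ are independent, and $\mathbf y_i$ consists of $n$ i.i.d. samples from $p_i\in\mathcal D$. A *configuration* is a choice of $p_1,\dots,p_M$ and a partition $\mathcal C$ of the indices such that
$$d(p_i,p_j)\le d_L\ \text{ within a cluster},\qquad d(p_i,p_j)\ge d_H\ \text{ across clusters}.$$
The numbers $d_L<d_H$ and $\Lambda$ are known. The number of clusters and their sizes are arbitrary and unknown.

For two partitions, let $L(\hat{\mathcal C},\mathcal C)$ be the smallest fraction of indices whose deletion makes them identical. This is the usual misclassification rate up to relabeling, and it satisfies the triangle inequality. The *error rate* of an algorithm with output $\hat{\mathcal C}$ is
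$$R_e=\sup\ \mathbb E\,L(\hat{\mathcal C},\mathcal C),$$
where the supremum is over all configurations.

The algorithm uses the distance only through the following two objects.

**Assumption 1.** There are integers $n_0,m$ with $n_0+m\le n$ for which the following hold.

(a) There is a symmetric *pair statistic* $h$ and a number $B\ge1$ such that, for independent sequences $\mathbf x\sim p$ and $\mathbf y\sim q$ of length $n_0$ with $p,q\in\mathcal D$,
$$\mathbb Eh(\mathbf x,\mathbf y)\ge1\ \text{ if }d(p,q)\le d_L,\qquad \mathbb Eh(\mathbf x,\mathbf y)\le-1\ \text{ if }d(p,q)\ge d_H,\qquad \mathbb Eh^2\le B^2 .$$

(b) There is a *summary* $\sigma$, mapping sequences of length $m$ to at most $Q$ values, and sets of values $\mathcal T_p$, $p\in\mathcal D$, such that
$$P_{\mathbf y\sim p}\big(\sigma(\mathbf y)\notin\mathcal T_p\big)\le\beta,\qquad \mathcal T_p\cap\mathcal T_q=\emptyset\ \text{ if }d(p,q)\ge d_H .$$

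Part (a) requires the correct sign only in expectation. Since $B$ may be large, one evaluation of $h$ may be almost uninformative. Part (b) does not involve the gap.

### B. Preliminaries of KS Distance

The KS distance is $d_{KS}(p,q)=\sup_t|F_p(t)-F_q(t)|$, where $F_p$ is the c.d.f. of $p$. For a sequence, the empirical c.d.f. is used. By the probability integral transform, our KS results cover any family on $\mathbb R$ whose likelihood ratios to a known continuous distribution are bounded. This includes the Gaussian and Gamma examples of [1]. Define
$$I(d)=-\tfrac12\log(1-d^2).$$

**Proposition 1.** *Let $d=d_{KS}$ and $d_H<1$. Let $k\ge\max\{100,1/d_H\}$, $\ell\ge1$ and $N>\Lambda/d_H$ be integers, and suppose*
$$\Delta\ge\frac{400\log^2k}{k^2\sqrt\ell}.\tag{1}$$
*Then Assumption 1 holds, for every $1\le m\le n-n_0$, with*
$$n_0=3k\ell+1,\quad B=8^k,\quad Q=(m+1)^N,\quad\beta=2Ne^{-mI(d_H-\Lambda/N)}.$$

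*Proof.* See Lemmas A.3 and A.4. ∎

### C. Preliminaries of MMD

Let $g$ be a continuous positive semidefinite kernel on $[0,1]^2$ with $0\le g\le\mathbb K$. Let $\mu_p=\int g(\cdot,x)\,dp(x)$ be the mean embedding in its reproducing kernel Hilbert space. The MMD is $d(p,q)=\|\mu_p-\mu_q\|$ [16]. Using the squared MMD instead changes a small gap only by a factor of order $d_L$.

**Proposition 2.** *Let $d$ be the MMD, $d_L>0$, $\tau=(d_L^2+d_H^2)/2$ and $\eta=d_L\Delta/(\tau+2\mathbb K)$. There is an $N$, depending only on $g$ and $d_L$, such that Assumption 1 holds, for every odd $\ell$ and $1\le m\le n-n_0$, with*
$$n_0=2\ell,\quad B=\frac3{\min\{\eta\sqrt\ell,1\}},\quad Q=(m+1)^N,\quad\beta=\exp\Big(1-\frac{md_L^2}{32\mathbb K}\Big).$$

*Proof.* See Lemmas A.5 and A.6. ∎

### D. Additional Notations

Logarithms are natural, $\lambda=\min\{n,\log M\}$, and $\mathbf x[j]$ is the $j$-th sample of $\mathbf x$. The positive constants $c,C$ may change from line to line. They depend only on $d_L$, $\Lambda$ and, for MMD, the kernel. Under the KS distance we always assume $d_H<1$.

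## III. Clustering by Pooling

Algorithm 1 splits each sequence into two parts. The second parts sort the sequences into buckets, most of which are nearly pure. The first parts then decide which buckets belong together. Each such decision averages $h$ over many sequences, which removes its large variance.

**Algorithm 1: Pooling-based clustering with unknown $K$**

1. **Input:** sequences $\{\mathbf y_i\}_{i=1}^M$, pair statistic $h$, summary $\sigma$.
2. {Bucket step} Let $\mathbf y_i'$ be the first $n_0$ samples of $\mathbf y_i$ and $\mathbf y_i''$ the next $m$. Group the indices into buckets according to $\sigma(\mathbf y_i'')$.
3. {Link step} Link all indices in the same bucket. For distinct buckets $U,V$, link every index of $U$ to every index of $V$ if $\sum_{i\in U,j\in V}h(\mathbf y_i',\mathbf y_j')>0$.
4. {Cleaning step} While some three remaining indices have exactly two links among them, remove all three.
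5. **Output:** the classes of linked remaining indices, with the removed indices assigned arbitrarily.

**Theorem III.1.** *Under Assumption 1, Algorithm 1 satisfies*
$$R_e\le24B\beta+\frac{7BQ^{3/2}}{\sqrt M}.$$

*Outline of the proof.* Two large, nearly pure buckets are linked correctly with high probability. Few sequences lie in other buckets, and the cleaning step at most triples the number of errors. See Appendix B.1. ∎

**Corollary III.1.1.** *Fix $d_L>0$. There are $c,C$ such that, for $\lambda\ge C$, Algorithm 1 achieves $R_e\le e^{-c\lambda}$ provided that*
$$\Delta\ge\frac{C\log^2\lambda}{\sqrt{n\lambda^3}}\quad\text{(KS)},\qquad\qquad\Delta\ge\frac{e^{-c\lambda}}{\sqrt n}\quad\text{(MMD)}.$$

*Proof.* Take $m=\lfloor\lambda/2\rfloor$, and note that $M^{-1/2}\le e^{-\lambda/2}$.

For the KS distance, put $I_0=\min\{1,I(d_L/2)\}$ and
$$N=\lceil2\Lambda/d_L\rceil,\qquad k=\lfloor I_0\lambda/10\rfloor,\qquad\ell=\lfloor n/(8k)\rfloor\ge n/(16k).$$
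For large $C$, Proposition 1 applies and $n_0+m\le n$. It gives $B\le e^{I_0\lambda/4}$, $\beta\le2Ne^{-mI_0}$ and $Q\le(\lambda+1)^N$. Both terms in Theorem III.1 are therefore exponentially small in $\lambda$.

For MMD, decreasing $d_H$ only enlarges the set of configurations, so we may assume $\Delta=e^{-c\lambda}/\sqrt n$. Let $\ell$ be the largest odd integer not exceeding $n/4$. Proposition 2 gives $B\le Ce^{c\lambda}$, and the claim follows for small $c$. ∎

**Corollary III.1.2.** *Fix $0\le d_L<d_H<1$ under the KS distance, and let $M=M_n\ge(1-d_H^2)^{-n}$. With suitable parameters, Algorithm 1 satisfies*
$$\liminf_{n\to\infty}-\tfrac1n\log R_e\ge I(d_H).$$

*Proof.* Take $\ell=1$, a fixed $k$ admissible in Proposition 1, $m=n-n_0$ and $N=\lceil\sqrt n\rceil$. Then $B$ is constant, $Q=e^{o(n)}$, $\beta=e^{-nI(d_H)+o(n)}$ and $M^{-1/2}\le e^{-nI(d_H)}$. ∎

Corollary III.1.2 shows that the gap costs only a fixed number $n_0$ of samples per sequence. It has no effect on the exponent.

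## IV. Lower Bounds

### A. Arbitrary Algorithms

**Theorem IV.1.** *Consider the KS distance with $d_L>0$ and $M\ge10$. If*
$$\Delta\le\frac{\min\{d_L,1-d_L\}}{400\sqrt{n\lambda^3}},$$
*then every algorithm has $R_e\ge1/5$, even if it is known that $K=2$.*

*Outline of the proof.* We construct a circle of distributions with $2r$ equally spaced points, which belong alternately to one cluster and to the other. The odd points and the even points have the same moments below order $r$. See Appendix B.2. ∎

**Theorem IV.2.** *Consider MMD with $d_L>0$ and $M\ge10$. Suppose $\mathcal D$ contains two distributions at distance at least $5d_L$. There is a $C$ such that every algorithm has $R_e\ge1/10$ whenever $\Delta\le e^{-C\lambda}/\sqrt n$.*

*Proof.* See Appendix B.3. ∎

Fix a target error rate below $1/10$ and let $\Delta\to0$. By Corollary III.1.1 with $M\ge e^n$, a length of $O(\Delta^{-1/2}\log(1/\Delta))$ suffices under the KS distance, and $O(\log(1/\Delta))$ suffices under MMD. Since $\lambda\le n$, Theorems IV.1 and IV.2 show that lengths $\Omega(\Delta^{-1/2})$ and $\Omega(\log(1/\Delta))$ are necessary, however many sequences are available.

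**Theorem IV.3.** *Under the KS distance with $M\ge2$, every algorithm has*
$$R_e\ge\frac{e^{-(n+1)I(d_H)}}{6(n+2)}.$$

*Proof.* See Appendix B.4. ∎

Hence the exponent in Corollary III.1.2 is optimal.

### B. The k-medoids Algorithm

Our criterion is weaker than the exact recovery studied in [1]. The next result shows that this does not account for the improvement.

Call a partition a *medoid partition* if two conditions hold. Each cluster has a center that minimizes, among its members, the sum of empirical KS distances to the cluster. Each sequence is assigned to a nearest center. Algorithm 2 of [1] returns such a partition at convergence.

**Theorem IV.4.** *Fix $0<d_L<1$. Let $\Delta\le c$ and $n\ge C$, and let $M$ be any multiple of $5$. There is a configuration with $K=2$ on which every algorithm returning a two-cluster medoid partition has*
$$\mathbb E\,L(\hat{\mathcal C},\mathcal C)\ge c\,e^{-Cn\Delta^2}.$$

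*Proof.* See Appendix B.5. ∎

## V. Conclusion

More sequences can substitute for longer sequences in clustering with composite distributions. The gain in resolution is polynomial in $\min\{n,\log M\}$ under the KS distance and exponential under MMD. The k-medoids algorithm under the KS distance obtains no such gain.

The error exponent is exact, but the two bounds on the KS gap differ by a factor of order $\log^2\lambda$, which remains open. The constants have not been optimized. The upper bounds under the KS distance also use a density bound, which [1] does not need. It enters only in the bucket step.

## Appendix

### A. Technical Lemmas

**Lemma A.1** (Dvoretzky-Kiefer-Wolfowitz inequality [17]). *If $\mathbf x$ consists of $n$ i.i.d. samples from $p$, then $P(d_{KS}(\mathbf x,p)>\epsilon)\le2e^{-2n\epsilon^2}$. By integration, $\mathbb E\,d_{KS}(\mathbf x,p)\le1.26/\sqrt n$.*

The next lemma finds, with small but controlled probability, a point at which $F_p-F_q$ is much closer to its maximum than the sampling error.

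**Lemma A.2.** *Let $p,q$ be continuous, $D=F_p-F_q$ and $0<\omega\le\max D$. Independently draw $t_0\sim p$, $t_1\sim q$, and $J$ samples from each of $p$ and $q$. Let $\hat D$ be the difference of the two empirical c.d.f.'s. Let $t$ be the smallest maximizer of $\hat D$ on $[t_0,t_1]$, or $t=t_0$ if $t_0>t_1$. Then*
$$P\big(D(t)\ge\max D-26\sqrt{\omega/J}\big)\ge\omega^2/2 .$$

*Proof.* Let $t^*$ maximize $D$. Then $F_p(t^*)\ge\omega$ and $1-F_q(t^*)\ge\omega$. So, with probability $\omega^2$,
$$t_0<t^*<t_1,\qquad p((t_0,t^*])\le\omega,\qquad q((t^*,t_1])\le\omega .$$
Condition on such $t_0,t_1$. Maximality of $t^*$ gives $q((t_0,t^*])\le p((t_0,t^*])$ and $p((t^*,t_1])\le q((t^*,t_1])$. Hence $(t_0,t_1]$ has mass at most $2\omega$ under both distributions.

Let $\alpha=p((t_0,t_1])$, let $\hat p$ be the empirical measure of the samples from $p$, and let $Z$ be the number of those samples in $(t_0,t_1]$. Apply Lemma A.1 to these $Z$ samples, conditionally on $Z$. This gives
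$$\mathbb E\sup_{t_0\le s\le t_1}\big|(\hat p-p)((t_0,s])\big|\le\frac{1.26\,\mathbb E\sqrt Z}J+\mathbb E\Big|\frac ZJ-\alpha\Big|\le2.26\sqrt{\frac\alpha J}\le3.2\sqrt{\frac\omega J}.$$
The same holds for $q$. By Markov's inequality, with probability at least $1/2$ the function $\hat D-D$ stays within $13\sqrt{\omega/J}$ of its value at $t_0$ throughout $[t_0,t_1]$. Since $\hat D(t)\ge\hat D(t^*)$, the claim follows. ∎

**Lemma A.3.** *Under the conditions of Proposition 1, Assumption 1(a) holds with $n_0=3k\ell+1$ and $B=8^k$.*

*Proof.* *Construction.* Put $J=k\ell$. Use $J+1$ samples of each of $\mathbf x,\mathbf y$ to select $t$ as in Lemma A.2. For each of the other $2J$ positions $j$, form
$$\xi_j=\tfrac{\sqrt\ell}4\big(1\{\mathbf x[j]\le t\}-1\{\mathbf y[j]\le t\}-d_L\big).$$
Let $V_0$ be the average of $J$ of these variables. Let $V_1,\dots,V_k$ be the averages of the rest in batches of size $\ell$. Given $t$, these averages are independent with common mean
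$$u=\tfrac{\sqrt\ell}4\,(D(t)-d_L).$$
Their variances are at most $1/16$. By Hoeffding's inequality, for $z\ge0$ and either sign,
$$P\big(\pm(V_0-u)\ge z\mid t\big)\le e^{-8kz^2}.\tag{2}$$

Write the Chebyshev polynomial as $T_k(z)=2^{k-1}\prod_{j=1}^k(z-z_j)$, with $|z_j|\le1$. Define
$$f(\mathbf x,\mathbf y)=k^7\,1\{V_0>\tfrac12\}+1\{|V_0|\le\tfrac12\}\;2^{k-1}\prod_{j=1}^k(1+V_j-z_j),$$
$$h(\mathbf x,\mathbf y)=5-f(\mathbf x,\mathbf y)-f(\mathbf y,\mathbf x).$$

*Conditional mean.* By independence,
$$\phi:=\mathbb E[f\mid t]=k^7P(V_0>\tfrac12\mid t)+P(|V_0|\le\tfrac12\mid t)\,T_k(1+u).$$
We bound $\phi$ in three ranges of $u$.

(i) Let $u\le0$. The first term lies in $[0,k^7e^{-2k}]\subset[0,1]$. If $u\ge-2$, then $|T_k(1+u)|\le1$. If $u<-2$, then (2) bounds the absolute value of the second term by $e^{-8k(|u|-1/2)^2}(2|u|)^k\le1$. Hence $-1\le\phi\le2$.

(ii) Let $u\ge0$. Then $T_k(1+u)\ge1$, so $\phi\ge0$.

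(iii) Let $u\ge\sqrt\ell\,\Delta/8$. By (1), $\sqrt{2u}\ge v:=10(\log k)/k$. For $k\ge100$ we have $v\le0.47$, so $\log(1+v)\ge0.8v$. Therefore
$$T_k(1+u)\ge\tfrac12(1+\sqrt{2u})^k\ge\tfrac12k^8\ge k^7 .$$
By (2), $\phi\ge k^7P(V_0\ge-\frac12\mid t)\ge k^7/2$.

*Sign of $\mathbb Eh$.* If $d_{KS}(p,q)\le d_L$, then (i) applies to both orders of the arguments, and $\mathbb Eh\ge1$.

If $d_{KS}(p,q)\ge d_H$, assume by symmetry that $\max D\ge d_H$. Apply Lemma A.2 with $\omega=k^{-3}$. By (1), $26\sqrt{\omega/J}=26/(k^2\sqrt\ell)\le\Delta/2$. So (iii) applies with probability at least $k^{-6}/2$. Since $\phi\ge-1$ always,
$$\mathbb Ef(\mathbf x,\mathbf y)\ge k/4-1\ge24,\qquad\mathbb Ef(\mathbf y,\mathbf x)\ge-1 .$$
Thus $\mathbb Eh\le-1$.

*Second moment.* We have $\mathbb E[(1+V_j-z_j)^2\mid t]\le(|u|+3)^2$. With $z=\max\{|u|-\frac12,0\}$, (2) gives
$$\mathbb E[f^2\mid t]\le k^{14}+\big[4(3.5+z)^2e^{-8z^2}\big]^k\le k^{14}+\big[49e^{4z/7-8z^2}\big]^k\le k^{14}+50^k.$$
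Hence $(\mathbb Eh^2)^{1/2}\le5+2(k^{14}+50^k)^{1/2}\le8^k$. ∎

**Lemma A.4.** *Under the conditions of Proposition 1, Assumption 1(b) holds with the stated $Q$ and $\beta$.*

*Proof.* Let $\sigma$ be the vector of counts in $N$ equal cells of $[0,1]$, and put $d'=d_H-\Lambda/N$. Write $\mathrm{kl}$ for the binary relative entropy. Let $\mathcal T_p$ consist of the count vectors for which
$$\mathrm{kl}\big(F_{\mathbf y}(j/N)\,\|\,F_p(j/N)\big)<I(d')\qquad\text{for }j=1,\dots,N.$$
The Chernoff bound and a union bound give $\beta=2Ne^{-mI(d')}$.

Suppose $d_{KS}(p,q)\ge d_H$. Since $F_p-F_q$ is $\Lambda$-Lipschitz, at some grid point the values $a$ of $F_p$ and $b$ of $F_q$ satisfy $|a-b|\ge d'$. For every $v\in[0,1]$,
$$\mathrm{kl}(v\|a)+\mathrm{kl}(v\|b)\ge-2\log\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)\ge-\log\big(1-(a-b)^2\big)\ge2I(d').$$
The first inequality is Jensen's. For the second, write $a=\sin^2x$ and $b=\sin^2y$ with $x,y\in[0,\pi/2]$. Then the bracket equals $\cos(x-y)$, and $a-b=\sin(x-y)\sin(x+y)$. Hence $\mathcal T_p\cap\mathcal T_q=\emptyset$. ∎

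**Lemma A.5.** *Under the conditions of Proposition 2, Assumption 1(a) holds with the stated $n_0$ and $B$.*

*Proof.* Split each sequence into $\ell$ pairs. From the $j$-th pairs $(x,x')$ and $(y,y')$, form
$$U_j=g(x,x')+g(y,y')-g(x,y')-g(y,x').$$
These variables are i.i.d., bounded by $2\mathbb K$ in absolute value, and have mean $d(p,q)^2$. Given the data, let $\xi_j\in\{\pm1\}$ be independent with means $(\tau-U_j)/(\tau+2\mathbb K)$. Set
$$h=B\,\mathbb E\Big[\operatorname{sign}\sum\nolimits_j\xi_j\ \Big|\ \mathbf x,\mathbf y\Big].$$
Then $h$ is symmetric and $|h|\le B$.

Unconditionally, the $\xi_j$ are i.i.d. Their mean $v$ is at least $\eta$ if $d(p,q)\le d_L$, and at most $-\eta$ if $d(p,q)\ge d_H$. The function $\psi(v)=\mathbb E\operatorname{sign}\sum_j\xi_j$ is odd and increasing. For $|v|\le\ell^{-1/2}$,
$$\psi'(v)=\ell\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}(1-v^2)^{(\ell-1)/2}\ge\sqrt{\frac\ell{2e}}\ge\frac{\sqrt\ell}3 .$$
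Hence $\psi(\eta)\ge1/B$, which proves both sign conditions. ∎

**Lemma A.6.** *Under the conditions of Proposition 2, Assumption 1(b) holds with the stated $Q$ and $\beta$.*

*Proof.* By uniform continuity, choose $N$ equal cells such that $\|g(\cdot,x)-g(\cdot,x')\|\le d_L/4$ within each cell. Let $\sigma$ be the vector of counts. It determines the empirical embedding $\tilde\mu$ of the samples rounded to cell midpoints. Define $\mathcal T_p$ by $\|\tilde\mu-\mu_p\|<d_H/2$. Disjointness follows from the triangle inequality.

If $\sigma(\mathbf y)\notin\mathcal T_p$, then the unrounded embedding satisfies $\|\mu_{\mathbf y}-\mu_p\|\ge d_L/4$. This norm has mean at most $\sqrt{\mathbb K/m}$, and changing one sample changes it by at most $\sqrt{2\mathbb K}/m$. McDiarmid's inequality [18] bounds the probability by
$$\exp\Big(-\frac m{\mathbb K}\Big(\frac{d_L}4-\sqrt{\frac{\mathbb K}m}\Big)_+^2\Big)\le\exp\Big(1-\frac{md_L^2}{32\mathbb K}\Big).\qquad∎$$

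For the lower bounds, split the indices into an *inner* set $\mathcal I$ of size $\lfloor M/2\rfloor$ and two nonempty *outer* sets $\mathcal A,\mathcal B$. In each hypothesis below the configuration may be random, which is allowed because a supremum dominates an average.

**Lemma A.7.** *Let $M\ge10$. Suppose the true partition is $\{\mathcal A\cup\mathcal I,\mathcal B\}$ under $H_0$ and $\{\mathcal A,\mathcal I\cup\mathcal B\}$ under $H_1$. If the two laws of the data are within total variation distance $0.1$, then every algorithm has $R_e\ge1/5$.*

*Proof.* Every pair formed by an inner and an outer index is together in exactly one of the two partitions. So their distance is $\lfloor M/2\rfloor/M\ge0.45$. By the triangle inequality, the two expected losses sum to at least $0.9\cdot0.45>2/5$. ∎

### B. Proof of Main Results

#### 1) Proof of Theorem III.1

Fix a configuration and put $s=B\sqrt{QM}$. Call $i$ *stray* if $\sigma(\mathbf y_i'')\notin\mathcal T_{p_i}$. By Assumption 1(b), the non-stray members of a bucket all belong to one cluster. Call a bucket *good* if it has at least $s$ members, of which at most a fraction $1/(8B)$ are stray. Call an index *bad* if it is stray or its bucket is not good. The number $Z$ of bad indices satisfies
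$$Z\le Qs+8B\cdot\#\{\text{stray indices}\},\qquad\text{so}\qquad\mathbb EZ\le Qs+8B\beta M.$$

Condition on all the $\mathbf y_i''$. This does not change the law of the $\mathbf y_i'$. For distinct good buckets $U,V$, let $\bar h$ be the average of $h$ over $U\times V$. At most a fraction $1/(4B)$ of the pairs contain a stray index, and every pair has $|\mathbb Eh|\le B$. If the non-stray members of $U$ and $V$ share a cluster, then
$$\mathbb E\bar h\ge1-\tfrac1{4B}-\tfrac14\ge\tfrac12 .$$
Otherwise, $\mathbb E\bar h\le-\frac12$ in the same way.

Terms with no common index are independent, so $\operatorname{Var}\bar h\le B^2(1/|U|+1/|V|)\le2B^2/s$. By Chebyshev's inequality and a union bound, all pairs of good buckets are linked correctly except with probability at most $4Q^2B^2/s$.

On that event, two indices that are not bad are linked exactly when they share a cluster. So each removed triple contains a bad index. If $j$ triples are removed, then $j\le Z$ and at most $Z-j$ bad indices remain. After cleaning, being linked is an equivalence relation. Deleting the removed indices and the remaining bad ones makes the output equal to the true partition. This deletes at most $3j+Z-j\le3Z$ indices. Hence
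$$R_e\le24B\beta+\frac{3Qs}M+\frac{4Q^2B^2}s=24B\beta+\frac{7BQ^{3/2}}{\sqrt M}.\qquad∎$$

#### 2) Proof of Theorem IV.1

We work on $[-1,2]$ with densities at most $3/2$. An affine rescaling maps these distributions into $\mathcal D$ and preserves KS distances. Put
$$w=\min\{d_L,1-d_L\},\quad r=\min\{n+1,\lceil\log_2(10M)\rceil\},\quad\rho=\frac w{100}\sqrt{\frac rn},\quad\Delta_0=\rho\Big(1-\cos\frac\pi r\Big).$$
Then $2\le r\le\min\{2n,4\lambda\}$, and
$$w\ge\Delta_0\ge\frac{2\rho}{r^2}\ge\frac w{400\sqrt{n\lambda^3}}\ge\Delta .$$

*The distributions.* Let $\chi_\theta$ be the piecewise linear function on $[0,w]$ that vanishes at both ends and has the nodes
$$\chi_\theta\Big(\frac w4+\frac{jw}{2r}\Big)=\rho\Big[\cos\Big(\frac{2\pi j}r-\theta\Big)-\cos\frac\pi r\Big],\qquad j=0,\dots,r .$$
It satisfies $|\chi_\theta|\le2\rho$ and $|\chi_\theta'|\le4\pi\rho/w<1/2$. For $\theta=\pi\nu/r$ with integer $\nu$,
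$$\max\chi_\theta=\begin{cases}\Delta_0,&\nu\text{ even},\\0,&\nu\text{ odd}.\end{cases}\tag{3}$$
Define $p_\theta$ on $[0,1]$ by the c.d.f.
$$F_\theta(t)=\begin{cases}t-\chi_{\theta+\pi/r}(t),&0\le t\le w,\\ t,&w\le t\le1-w,\\ t+\chi_\theta(t-1+w),&1-w\le t\le1.\end{cases}$$
Its density $f_\theta$ lies in $[\frac12,\frac32]$. Let $a$ be uniform on $[d_L,1+d_L]$ and $b$ uniform on $[-d_L,1-d_L]$.

On $[1-w,1]$ we have $F_\theta(t)-F_a(t)=d_L+\chi_\theta(t-1+w)\ge0$. Elsewhere this difference lies in $[0,d_L]$. The same reasoning applies to $F_b-F_\theta$ and the interval $[0,w]$. Hence
$$d_{KS}(p_\theta,a)=d_L+\max\chi_\theta,\qquad d_{KS}(p_\theta,b)=d_L+\max\chi_{\theta+\pi/r}.\tag{4}$$
Also, $d_{KS}(p_\theta,p_{\theta'})\le4\rho\le d_L$ and $d_{KS}(a,b)=d_L+w\ge d_H$.

*The hypotheses.* Assign $a$ to $\mathcal A$ and $b$ to $\mathcal B$. Each inner index independently receives $p_{\pi\nu/r}$. Here $\nu$ is uniform on the odd residues modulo $2r$ under $H_0$, and on the even residues under $H_1$. By (3) and (4), these are valid configurations with the partitions of Lemma A.7.

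*Indistinguishability.* Let $\bar f\ge\frac12$ be the average of $f_\theta$ over $\theta\in[0,2\pi]$, and let $\gamma_\theta=f_\theta/\bar f-1$. For each $x$, $\gamma_\theta(x)$ is a linear combination of $\cos\theta$ and $\sin\theta$. Moreover, $\int\gamma_\theta\bar f=0$. Since $|f_\theta-\bar f|\le4\pi\rho/w$,
$$\kappa_\theta:=\int\gamma_\theta^2\,\bar f\le2\Big(\frac{4\pi\rho}w\Big)^2\le\frac r{4en}.$$
Relative to $\bar f^{\otimes n}$, a sequence from $p_\theta$ has density
$$\sum_{S\subset\{1,\dots,n\}}\ \prod_{j\in S}\gamma_\theta(\mathbf y[j]).$$
A term with $|S|<r$ is a trigonometric polynomial in $\theta$ of degree less than $r$. It has the same average over odd $\nu$ as over even $\nu$.

If $r=n+1$, there are no other terms, so the data have the same law under both hypotheses. Otherwise, by orthogonality, the sum of the other terms has squared $L^2(\bar f^{\otimes n})$ norm
$$\sum_{j\ge r}\binom nj\kappa_\theta^j\le\sum_{j\ge r}\Big(\frac{en\kappa_\theta}r\Big)^j\le\frac43\,4^{-r}.$$
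The two laws of one inner sequence are then within total variation distance $2^{1-r}$. The two laws of all the data are within $M2^{-r}\le0.1$. Lemma A.7 completes the proof. ∎

#### 3) Proof of Theorem IV.2

Since $\mathcal D$ is convex, it contains a segment $(p_s)_{0\le s\le5d_L}$, affine in $s$, with $d(p_s,p_{s'})=|s-s'|$. For large $C$ we have $\Delta\le d_L/2$. Assign $p_0$ to $\mathcal A$ and $p_{d_L+d_H}$ to $\mathcal B$. A sequence from $p_{d_L}$ then belongs with $\mathcal A$, and one from $p_{d_H}$ belongs with $\mathcal B$.

*Case $\lambda=\log M$.* Give all inner indices $p_{d_L}$ under $H_0$ and $p_{d_H}$ under $H_1$. These are mixtures of the two endpoints of the segment, with weights $1/5$ and $1/5+\Delta/(5d_L)$. By data processing, $\chi^2(p_{d_H}\|p_{d_L})\le\Delta^2/(4d_L^2)$. By Pinsker's inequality, the laws of the data are within total variation distance $\Delta\sqrt{nM}/d_L$. This is at most $0.1$ for large $C$, so Lemma A.7 applies.

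*Case $\lambda=n$.* Let $\varphi_0,\dots,\varphi_n$ be the Lagrange basis for the nodes $s_j=(4+j/n)d_L$. On $[d_L,2d_L]$,
$$|\varphi_j|\le\frac{(4n)^n}{j!\,(n-j)!}\le(4e)^n\binom nj,\qquad|\varphi_j'|\le\frac n{2d_L}|\varphi_j| .$$
The signed measure $\sum_j(\varphi_j(d_H)-\varphi_j(d_L))\delta_{s_j}$ has total mass zero. Its norm is at most $\Delta n(8e)^n/(2d_L)\le2$ for large $C$. It therefore equals $\pi_0-\pi_1$ for two probability measures on $[4d_L,5d_L]$. By Lagrange interpolation, the measures
$$\tfrac12(\delta_{d_L}+\pi_0)\qquad\text{and}\qquad\tfrac12(\delta_{d_H}+\pi_1)$$
have the same moments up to order $n$.

Draw the parameter $s$ of each inner index independently from the first measure under $H_0$, and from the second under $H_1$. Parameters in $[4d_L,5d_L]$ form a valid third cluster. Since $p_s^{\otimes n}$ is a polynomial of degree at most $n$ in $s$, the data have the same law under both hypotheses.

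Couple the hypotheses so that the data coincide. Given each inner sequence, couple its two parameters so that the outcome $(d_L,d_H)$ is as likely as possible. This outcome has probability
$$\tfrac12\int\min\{p_{d_L}^{\otimes n},p_{d_H}^{\otimes n}\}\ge\tfrac12\Big(1-\frac{n\Delta}{5d_L}\Big)\ge0.45 .$$
To make the two true partitions agree, one must delete all indices with this outcome or all outer indices. Their expected distance is thus at least $0.45^2>1/5$. The triangle inequality gives $R_e\ge1/10$. ∎

#### 4) Proof of Theorem IV.3

Let $p$ have density $1+d_H$ on $[0,\frac12]$ and $1-d_H$ on $(\frac12,1]$, and let $q$ be its mirror image. Then $d_{KS}(p,q)=d_H$. Assign $p$ or $q$ to each index by independent fair coins.

Let $\epsilon_n$ be the Bayes error for one coin given its sequence, and let $n'\in\{n,n+1\}$ be even. Considering only samples that split equally between the two halves gives
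$$\epsilon_n\ge\epsilon_{n'}\ge\frac12\binom{n'}{n'/2}\Big(\frac{1-d_H^2}4\Big)^{n'/2}\ge\frac{e^{-(n+1)I(d_H)}}{2(n+2)}.$$

The output says whether indices $2j-1$ and $2j$ are together. Combined with the coin of $2j$, this is a guess for the coin of $2j-1$, so it is wrong with probability at least $\epsilon_n$. Each wrong pair forces a deletion, and the pairs are disjoint. Hence $R_e\ge\lfloor M/2\rfloor\epsilon_n/M\ge\epsilon_n/3$. ∎

#### 5) Proof of Theorem IV.4

Work on $[-1,2]$ again and write $d=d_{KS}$. Let $a$, $u$ and $b$ be uniform on $[d_L,1+d_L]$, $[0,1]$ and $[-d_H,1-d_H]$. Let them generate $2M/5$, $M/5$ and $2M/5$ sequences, respectively. The clusters are $\{a,u\}$ and $\{b\}$.

Let $G$ be the event that $\sum d(\mathbf y_i,p_i)\le2.1M/\sqrt n$, where the sum is over the sequences from $a$ and $b$. By Lemma A.1 and Markov's inequality, $P(G)\ge\frac12$. The event $G$ is independent of the sequences from $u$.

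Suppose $G$ holds and $L(\hat{\mathcal C},\mathcal C)\le1/50$. One output cluster $\hat{\mathcal C}_1$ then contains at least $0.38M$ sequences from $a$ and at most $0.22M$ others. One of its sequences $\mathbf z$ has $d(\mathbf z,a)\le6/\sqrt n$. Its center $\mathbf c_1$ satisfies
$$0.16M\,d(\mathbf c_1,a)-\frac{4.2M}{\sqrt n}\le\sum_{\mathbf y\in\hat{\mathcal C}_1}\big[d(\mathbf c_1,\mathbf y)-d(a,\mathbf y)\big]\le\sum_{\mathbf y\in\hat{\mathcal C}_1}\big[d(\mathbf z,\mathbf y)-d(a,\mathbf y)\big]\le\frac{6M}{\sqrt n}.$$
The middle inequality is the medoid property, and the other two follow from the triangle inequality. So $d(\mathbf c_1,a)\le64/\sqrt n$. In the same way, the other center is within $64/\sqrt n$ of $b$.

Consequently, every sequence $\mathbf y$ from $u$ with
$$d(\mathbf y,a)-d(\mathbf y,b)>128/\sqrt n\tag{5}$$
is misclustered. Let $X\le M/5$ be the number of such sequences. On $G$ we have shown that $L\ge\min\{1/50,X/M\}\ge X/(10M)$. Therefore $\mathbb EL\ge P_u/100$, where $P_u$ is the probability of (5) under $u$.

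Put $s=\Delta+134/\sqrt n$, which is less than $\min\{d_L,1-d_L\}$ for suitable $c,C$. Let $u'$ have the piecewise linear c.d.f. through $(0,0)$, $(d_L,d_L+s)$ and $(1,1)$. Then $d(u',a)\ge d_L+s$ and $d(u',b)\le d_H$. So (5) holds whenever $d(\mathbf y,u')<3/\sqrt n$. By Lemma A.1, this has probability at least $\frac12$ under $u'$.

Finally, $\chi^2(u'\|u)=s^2/(d_L(1-d_L))$. The Cauchy-Schwarz inequality gives
$$P_u\ge\frac14\Big(1+\frac{s^2}{d_L(1-d_L)}\Big)^{-n}\ge c\,e^{-Cn\Delta^2}.\qquad∎$$
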